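# Learning one-hidden-layer neural networks from Gaussian mixtures, with optimal dependence on the means

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the means of a Gaussian mixture input affect the recovery of a one-hidden-layer sigmoid network from binary labels. Each neuron $j$ has an explicit information $\mathcal I_j$, computed from the teacher at the means. A polynomial-time algorithm estimates that neuron with squared error of order $d/(n\mathcal I_j)$ once $n$ is of order $d/\min_j\mathcal I_j$, and a minimax lower bound matches the resulting sample complexity. For weight norms and covariances of constant order, the remaining factors are polynomial in the width, the condition number and the number of components. They do not depend on the means or the mixing weights. With one more logarithmic factor of samples, preconditioned gradient descent converges linearly at a rate independent of the means.

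**Index Terms:** Gaussian mixture model, sample complexity, convergence, saturation, neural networks

## I. Introduction

Neural networks are often trained on data that form several groups, none of them centered at the origin. The location of the groups affects learning, and a theory of generalization should say by how much. The teacher-student setup makes this question precise. An unknown network with $K$ neurons labels $n$ inputs in $\mathbb R^d$, and the learner has to recover its weights.

One line of work assumes standard Gaussian inputs. Zhong et al. [3] combine gradient descent with a tensor initialization related to [4]. For binary labels, Fu, Chi and Liang [5] obtain error $O(K^{9/4}\sqrt{d\log n/n})$ from order $d\log^2d$ samples. For ReLU networks with biases and noiseless labels, Awasthi, Tang and Vijayaraghavan [6] recover the neurons of moderate bias from polynomially many samples. Sharper results exist for a single sigmoid, which is logistic regression. There the effect of the weight norm is studied in [7]–[9], and the asymptotic effect of a diverging intercept in [10].

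The closest work is that of Li, Zhang and Wang [1] on Gaussian mixtures with identity covariances. Their theorem requires $\mathrm{poly}(\kappa,K)\,\mathcal B\,d\log^2d$ samples. It gives the convergence rate $1-q/K^2$ and the error $O(K^{5/2}\sqrt{d\log n/n})$. The function $\mathcal B$ grows without bound, and $q$ tends to zero, as any entry of any mean grows. The extension [2] allows general covariances, with a sample size that also involves a product of $K$ singular value ratios. Both theorems are upper bounds, so they leave open what a given set of means actually costs. The main obstacle is that neurons saturate unequally. Within a group their signals can differ by exponentially large factors, and different neurons may be visible in different groups.

**Contributions:** This paper gives matching bounds for arbitrary means and mixing weights.

1. **An explicit and optimal sample complexity function:** We identify the function $\mathcal B$ and prove that order $\mathcal Bd$ samples are sufficient. They are also necessary when the dimension is at least twice the number of components. The optimal $\mathcal B$ is not monotone in the means, and it can stay bounded when means tend to infinity.

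2. **A tensor initialization for unequally saturated neurons:** Each neuron is estimated at its own signal-to-noise ratio. No assumption on the tensor coefficients is needed.

3. **Linear convergence that does not slow down with the means:** Preconditioned gradient descent converges at rate $1-c/(K\kappa^{10})$, and its error has no $\log n$ factor.

As in [1], the mixture is known to the learner. Our sample size has a polynomial factor in the number $L$ of components, which [1] does not display. We do not track the dependence on the scale $R$ of the weights and covariances.

**Notations:** $\delta_i(Z)$ is the $i$-th largest singular value of $Z$, and $\mathrm{He}_k$ is the $k$-th Hermite tensor. $T(A,B,C)$ is the contraction of a tensor along its three modes. Positive constants $c,C$ depend only on $R$ in (2), and $\lesssim,\gtrsim,\asymp$ hide such constants. A *polynomial factor* $\mathsf P$ is a quantity $C(K\kappa L)^a$ with an absolute exponent $a$. Its value may change between occurrences, while numbered factors $\mathsf P_0,\mathsf P_1,\dots$ are fixed.

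## II. Problem Formulation

The input is $x\sim\sum_{l=1}^L\lambda_l\mathcal N(\mu_l,\Sigma_l)$ with all $\lambda_l>0$, and $M=(\mu_1,\dots,\mu_L)$. With $\phi(t)=1/(1+e^{-t})$, the label $y\in\{0,1\}$ satisfies
$$\mathbb P(y=1\mid x)=H(W^*;x):=\frac1K\sum_{j=1}^K\phi(w_j^{*\top}x).\tag{1}$$
We assume $K\le d$ and, for known $R,\kappa\ge1$,
$$R^{-1}\le\|w_j^*\|\le R,\qquad R^{-2}I\preceq\Sigma_l\preceq R^2I,\qquad \delta_1(W^*)\le\kappa\,\delta_K(W^*).\tag{2}$$
The means are unrestricted. The goal is to estimate $W^*$, up to the order of its columns, from $n$ independent samples.

**Definition 1.** Let $b_{lj}=w_j^{*\top}\mu_l$, $s_{lj}=\phi'(b_{lj})$ and $h_l=H(W^*;\mu_l)(1-H(W^*;\mu_l))$. Define
$$p_{lj}=\frac{\lambda_ls_{lj}^2}{K^2h_l},\qquad \mathcal I_j=\sum_{l=1}^Lp_{lj},\qquad \mathcal B=\max_j\frac1{\mathcal I_j}.\tag{3}$$

Thus $p_{lj}$ compares the squared slope of neuron $j$ with the label noise in group $l$. Concavity of $t(1-t)$ gives $s_{lj}\le Kh_l$. Hence $p_{lj}\le\lambda_lh_l$ and $\mathcal B\ge4$.

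For each sample, the learner draws a group index $l$ from its posterior law given $x$. Since the label depends only on $x$, the triple $(l,x,y)$ has the same law as if the group had been observed. In particular, $g=\Sigma_l^{-1/2}(x-\mu_l)$ is standard Gaussian and independent of $l$. Put $z=(1,g)$ and $G_l=[\mu_l,\Sigma_l^{1/2}]$. Then
$$w_j^{*\top}x=\theta_{lj}^{*\top}z,\qquad \theta_{lj}^*:=G_l^\top w_j^*=(b_{lj},\,r_{lj}v_{lj}),$$
where $v_{lj}$ is a unit vector and $r_{lj}\in[R^{-2},R^2]$. The least singular value of $[v_{l1},\dots,v_{lK}]$ is at least $\sigma:=1/(R^4\kappa)$.

## III. Algorithm

Algorithm 1 follows the two-stage plan of [1], [3], [5]. It first finds the neurons that are visible in each group and merges these estimates into $W_0$. It then trains each neuron on the groups that carry enough information about it. The thresholds $\mathsf P_0,\dots,\mathsf P_4$ are sufficiently large integers, chosen in this order.

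**Algorithm 1: Preconditioned Gradient Descent with Tensor Initialization**

1. Split the data into two halves. For each $l$, run Subroutine 1 on the first half. It returns a list of vectors $\hat\theta=(\hat b,\hat r\hat v)$ with weights $\hat p$, and an integer $\hat N_l$.
2. Consider the entries with $\hat p\ge\mathsf P_3d/n$. Give two of them the same index $j$ if their vectors $\Sigma_l^{-1/2}\hat r\hat v$ are within $1/(2R\kappa)$. Let $\mathcal M$ be the resulting set of pairs $(l,j)$, and set
$$w_{0,j}=\arg\min_w\sum_{l:(l,j)\in\mathcal M}\hat p_{lj}\|G_l^\top w-\hat\theta_{lj}\|^2.$$
3. Call $(l,j)\in\mathcal M$ *active* if $\hat p_{lj}\ge\mathsf P_4(d/n)\log(n/d)$. Let $\mathcal A$ be the set of active pairs, and set $D_j=\sum_{l:(l,j)\in\mathcal A}\hat p_{lj}G_lG_l^\top$.
4. With $\eta_0=c/K$, iterate $w_{t+1,j}=w_{t,j}-\eta_0D_j^{-1}\nabla_{w_j}f_n(W_t)$.

In line 4, $f_n$ is the average over the second half of the cross-entropy loss $-y\log H_l-(1-y)\log(1-H_l)$, where
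$$H_l=\frac1K\Big[\sum_{j:(l,j)\in\mathcal A}\phi(w_j^\top x)+\sum_{\text{other entries of list }l}\phi(\hat\theta^\top z)+\hat N_l\Big].\tag{4}$$
Groups with no active pair contribute zero. If all pairs are active, $f_n$ is the ordinary empirical risk of that half. Weak pairs are frozen because, when $\mu_l$ is large, an accurate estimate of $w_j^*$ need not determine even the sign of $b_{lj}$. We write $\|W\|_D^2=\sum_jw_j^\top D_jw_j$.

**Definition 2.** For a group $l$ and a label $y_0$, let
$$Y=\frac K{\lambda_l}\mathbf 1\{\text{group}=l\}\,(y-y_0),\qquad Q_k=\mathbb E[Y\,\mathrm{He}_k(g)].$$
For a unit vector $u$, let $S_u=\chi\,(gg^\top-I)-\chi'\,(ug^\top+gu^\top)+\chi''\,uu^\top$, where $\chi=\tanh$ and its derivatives are evaluated at $u^\top g$. Finally, let $A_k(b,r)=r^k\,\mathbb E\phi^{(k)}(b+rZ)$ with $Z\sim\mathcal N(0,1)$.

**Subroutine 1: Tensor Initialization in Group $l$**

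1. Form $K+3$ batches of equal size $m$. In the first batch, count the two labels in group $l$. Let $y_0$ be the more frequent label, and write the smaller count as $m\lambda_l\hat h$. If this count is below $12\mathsf P_0d$, return the empty list and $\hat N_l=0$. Otherwise set $\varepsilon=(\hat hd/(\lambda_ln))^{1/2}$.
2. Let $\mathcal U_0=\{0\}$. For $t=0,\dots,K$, use a new batch to average $Yg$, $Y(gg^\top-I)$ and $YS_u$, for $u$ in an orthonormal basis of $\mathcal U_t$. Place the averaged matrices side by side. Let $\mathcal U_{t+1}$ be spanned by the top $K$ left singular vectors and the averaged vector. Put $\mathcal U=\mathcal U_{K+1}$.
3. On the last batch, estimate the projection of $Q_k$ onto $\mathcal U^{\otimes k}$ for $0\le k\le4$. Use a median of $8\mathsf P_0d$ block means for each coordinate in an orthonormal basis of $\mathcal U$, and call the result $\hat Q_k$. Concatenate $\hat Q_3$ and $\hat Q_4$ into $\hat T\in\mathbb R^{d\times d\times(d+d^2)}$.
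4. Repeat the following $\mathsf P_0d$ times. Draw independent standard Gaussian vectors $\zeta,\zeta'$. For every multiple $\alpha$ of $1/n$ in $[0,\pi]$, compute an orthonormal eigenbasis of $\hat T(I,I,\zeta\cos\alpha+\zeta'\sin\alpha)$ on $\mathcal U$. These eigenvectors are the *candidates*.
5. For a candidate $u$, let $N=\hat T(u,I,I)$, with top left singular vector $\hat v$. Accept $u$ if
$$\delta_2(N)\le\mathsf P_1\varepsilon,\qquad\delta_1(N)\ge\mathsf P_2\varepsilon,\qquad|\hat v^\top u|\ge\gamma:=\frac{\sigma}{4\sqrt{K+1}}.$$
6. For accepted $u$, set $\hat A_k=\hat Q_k(u,\hat v,\dots,\hat v)/(\hat v^\top u)$, with the sign of $\hat v$ chosen so that $\hat A_1\ge0$. Let $(\hat b,\hat r)$ minimize $\sum_{k=1}^3|A_k(b,r)-\hat A_k|$ on a grid of mesh $1/n$ in $[-\log n,\log n]\times[R^{-2},R^2]$. Unless $\hat v$ is within $\sigma/2$ of a listed direction, list $\hat\theta=(\hat b,\hat r\hat v)$ with $\hat p=\lambda_l\phi'(\hat b)^2/(K^2\hat h)$.
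7. Let $\hat N_l$ be the integer nearest to $Ky_0+\hat Q_0-\sum_{\text{listed}}\mathbb E_g\phi(\hat\theta^\top z)$.

Line 2 grows the subspace in rounds, as is done for multi-index models in [11], [12]. The matrix $Q_2$ alone would miss every neuron with $b_{lj}=0$. Line 4 is a variant of Jennrich's algorithm [13], and line 5 tests each output separately, so no gap between strong and weak neurons is needed. Two further ideas come from [6]: using consecutive Hermite tensors, and replacing neurons of large bias by a simple function. The initialization uses polynomially many arithmetic operations, matrix decompositions and one-dimensional Gaussian integrals.

## IV. Theoretical Results

Theorem 1 shows that order $\mathcal Bd$ samples suffice, and that each neuron is estimated at the rate set by its own information. Theorem 2 gives the converse. All proofs are in the Appendix.

**Theorem 1.** *Assume (2). There is a polynomial factor $\mathsf P$ such that, for all mixing weights and means, the following hold with probability at least $1-e^{-10d}$, after reordering the columns of $W^*$.*

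*(a) If $n\ge\mathsf P\,\mathcal Bd$, then for every $j$,*
$$\|w_{0,j}-w_j^*\|^2\le\frac{\mathsf P\,d}{n\,\mathcal I_j}.\tag{5}$$

*(b) If $n\ge\mathsf P\,\mathcal Bd\log\mathcal B$, then the iterates converge to a critical point $\widehat W_n$ of $f_n$, with*
$$\|W_t-\widehat W_n\|_D\le\nu^t\|W_0-\widehat W_n\|_D,\qquad\nu=1-\frac c{K\kappa^{10}},\tag{6}$$
*and $\|W_t-\widehat W_n\|_F\le\nu^t$. For every $j$,*
$$\|\hat w_{n,j}-w_j^*\|^2\le\frac1{\mathcal I_j}\Big(C\kappa^{10}\frac dn+\mathsf P\,\Xi\Big),\qquad\Xi=\sum_{(l,j')\notin\mathcal A}\min\Big\{p_{lj'},\frac dn\Big\}.\tag{7}$$
*Every pair with $p_{lj}\ge\mathsf P(d/n)\log(n/d)$ is active. If all pairs are active, the excess cross-entropy risk of $\widehat W_n$ is at most $CKd/n$.*

**Theorem 2.** *Assume (2) and $d\ge2L$, and let $0<\delta\le\delta_K(W^*)/4$. Let $\mathcal W$ consist of all $W$ with $\|W-W^*\|_F\le\delta$ and $W^\top M=W^{*\top}M$. These teachers have the same $\mathcal I_j$ as $W^*$, and they satisfy (2) with $2R$ and $2\kappa$. If*
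$$n\le\frac d{\delta^2}\sum_{j=1}^K\frac1{\mathcal I_j},\tag{8}$$
*then for every estimator there is a teacher in $\mathcal W$ under which, with probability at least $c$, the Frobenius error is at least $c\delta$ for every ordering of the columns.*

**Remark 1:** By (5) and Theorem 2, the right side of (8) is the sample complexity for error of order $\delta$, up to a polynomial factor. No logarithm and no function of the means or mixing weights is lost.

**Remark 2:** Always $\Xi\le KLd/n$, and for a fixed model $\Xi=0$ once $n$ is large. In that case (7) matches Theorem 2 up to a factor depending only on $\kappa$ and $R$. For bounded $b_{lj}$ and $\kappa$, the Frobenius error is then $O(K^{3/2}\sqrt{d/n})$, compared with $O(K^{5/2}\sqrt{d\log n/n})$ in [1].

**Remark 3:** The rate $\nu$ does not involve $M$, the mixing weights or $L$. Preconditioning is what makes this possible. Already for $K=L=1$ and $\mu_1\perp w_1^*$, the condition number of the population Hessian grows like $\|\mu_1\|^2$.

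Corollary 1 describes the effect of the means.

**Corollary 1.**

1. *$\mathcal B$ depends on the means only through $W^{*\top}M$.*
2. *If some group has $\max_j|b_{lj}|\le1$, then $\mathcal B\lesssim K^2/\lambda_l$, wherever the other means lie.*
3. *Let $L=1$, and let $b_{\max},b_{\min}$ be the largest and smallest $|b_{1j}|$. Up to factors polynomial in $K$, $\mathcal B$ equals $e^{2b_{\max}}$ if the $b_{1j}$ take both signs, and $e^{2b_{\max}-b_{\min}}$ otherwise.*

For example, take $K=L=1$, $w_1^*=e_1-e_2$ and $\mu_1=ae_1+be_2$ with $b>0$. Then $\mathcal B=1/\phi'(a-b)$, which falls from about $e^b$ to $4$ as $a$ increases from $0$ to $b$. The monotonicity in [1, Corollary 1] is therefore a feature of that upper bound, and the optimal sample complexity does not share it.

## V. Conclusion

The cost of non-centered Gaussian mixture inputs is measured by one explicit number per neuron. This cost is attained in polynomial time, and it cannot be avoided when $d\ge2L$. It remains open whether the polynomial factor in $L$, and the factor $\log\mathcal B$ in Theorem 1(b), can be removed.

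## Appendix

### A. Preliminaries

We use the following standard facts.

- **Bernstein's inequality** [16]. If $\mathbb E|X|^k\le k!\,a^2\beta^{k-2}$ for all $k\ge2$, the mean of $m$ independent copies is within $C(a\sqrt{t/m}+\beta t/m)$ of $\mathbb EX$ with probability at least $1-2e^{-t}$.
- **Median of means** [17]. If $\mathbb EX^2\le a^2$, the median of $8t\le m$ block means is within $Ca\sqrt{t/m}$ of $\mathbb EX$ with probability at least $1-e^{-t}$.
- **Nets.** The norm of a vector or symmetric matrix in dimension $k$ is at most twice the largest absolute value of its linear or quadratic form on a fixed net of at most $9^k$ unit vectors.
- **Hypercontractivity.** A polynomial $\psi(g)$ of degree at most 5 satisfies $\|\psi\|_{L^4}\le3^{5/2}\|\psi\|_{L^2}$.

For a function of $g$, write $X=O_*(a)$ if $\|X\|_{L^q}\le C_qa$ for all $q<\infty$, where $C_q$ depends only on $q$ and $R$. Such bounds add by Minkowski's inequality and multiply by Hölder's inequality. When the group is fixed we omit the index $l$, and $H^*$ denotes the teacher as a function of $g$.

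**Lemma 1.** *(i) Let $\theta=(b,v)$ with $\|v\|\lesssim1$, let $\|\theta'-\theta\|\lesssim1$, and put $s=\phi'(b)$. Then $\phi(\theta^\top z)-\mathbf 1\{b>0\}$ and $\phi^{(k)}(\theta^\top z)$, $1\le k\le6$, are $O_*(s)$. For $k=0,1$,*
$$\phi^{(k)}(\theta'^\top z)-\phi^{(k)}(\theta^\top z)=O_*(s\|\theta'-\theta\|).$$

*(ii) Let $H(g)=K^{-1}\sum_j\phi(b_j+u_j^\top g)$ with $b_j\in[-\infty,\infty]$, $\|u_j\|\lesssim1$ and $0<H(0)<1$. Then $H/H(0)$, $(1-H)/(1-H(0))$ and their reciprocals are $O_*(1)$.*

*Proof.* The logarithms of $\phi$, $1-\phi$ and $\phi'$ are 1-Lipschitz. Also $|\phi^{(k)}|\lesssim\phi'$ and $\min\{\phi,1-\phi\}\le2\phi'$. Together with the mean value theorem, this gives (i).

For (ii), $H/H(0)$ is a convex combination, with weights independent of $g$, of numbers in $[e^{-|u_j^\top g|},e^{|u_j^\top g|}]$. Apply Jensen's inequality to the powers $\pm q$ and take expectations. The same argument applies to $1-H$. ∎

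In particular $A_1(b,r)\asymp\phi'(b)$. For $1\le k\le5$, $A_k$ and its first derivatives are at most $C\phi'(b)$ in absolute value.

**Lemma 2.** *Let $b,b'\in\mathbb R$, $r,r'\in[R^{-2},R^2]$ and $s=\phi'(b)$. Then, with $A_k=A_k(b,r)$:*

1. *$|A_2|\gtrsim s\min\{1,|b|\}$ and $|A_3|+|A_4|\gtrsim s$.*
2. *$\sum_{k=2}^5|\dot b\,\partial_bA_k+\dot r\,\partial_rA_k|\gtrsim s(|\dot b|+|\dot r|)$ for all $\dot b,\dot r$.*
3. *$\sum_{k=1}^3|A_k(b',r')-A_k|\gtrsim s\min\{1,|b'-b|+|r'-r|\}$.*
4. *$|A_2|+|\mathbb E[\tanh(u^\top g)\phi''(b+rv^\top g)]|\gtrsim s|u^\top v|$ for unit vectors $u,v$.*

*Proof.* We have $A_k(-b,r)=(-1)^{k-1}A_k(b,r)$. As $b\to-\infty$, dominated convergence gives
$$A_k(b+\beta,r)/\phi'(b)\to r^ke^{\beta+r^2/2}\tag{9}$$
in $C^1$ on compact sets of $(\beta,r)$. The limits are positive, and any two consecutive ones form an injective immersion. So parts 1 and 2 hold for large $|b|$. By compactness, it remains to exclude degeneracy at finite $b$. With $\tau=\tanh(x/2)$, we use
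$$\phi''=-\tau\phi',\qquad\phi'''=\tfrac12(3\tau^2-1)\phi'.$$

*Part 1.* Up to smooth positive factors, $A_2$ and $A_3$ equal
$$\int_0^\infty\phi''(x)e^{-x^2/2r^2}\sinh\frac{bx}{r^2}\,dx\qquad\text{and}\qquad\Gamma(b)=\int_0^\infty\phi'''(x)e^{-x^2/2r^2}\cosh\frac{bx}{r^2}\,dx.$$
The first integral vanishes only at $b=0$, and that zero is simple. On $(0,\infty)$, $\phi'''$ has integral zero and changes sign once, from negative to positive, at a point $x_0$. Hence $\Gamma(0)<0$. For $b>0$,
$$r^2\Gamma'(b)-x_0\tanh(bx_0/r^2)\Gamma(b)>0,$$
because $x\tanh(bx/r^2)-x_0\tanh(bx_0/r^2)$ has the sign of $\phi'''(x)$. Since $A_4=r\partial_bA_3$, the functions $A_3$ and $A_4$ have no common zero.

*Part 2.* For $i\in\{1,2\}$ and $k\ge i$,
$$A_k=\mathbb E[r^i\phi^{(i)}(b+rZ)\,\mathrm{He}_{k-i}(Z)].$$
Put $x=b+rZ$. The derivative of $r^i\phi^{(i)}(x)$ in a nonzero direction $(\dot b,\dot r)$ is a nonzero multiple of $\phi^{(i+1)}(x)$ or of $(x+a)\phi^{(i+1)}(x)+i\phi^{(i)}(x)$, for some $a$. The ratios $\phi'/\phi''=-1/\tau$ and $2\phi''/\phi'''=4\tau/(1-3\tau^2)$ increase on each of the $i+1$ intervals cut out by their poles. So this derivative has at most $i+1$ zeros.

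A polynomial of degree at most $i+1$ with the same sign changes is not orthogonal to it. Therefore $(A_1,A_2,A_3)$ and $(A_2,\dots,A_5)$ are immersions, which proves part 2.

*Part 3.* For distinct parameters, the equation $r\phi'(b+rZ)=r'\phi'(b'+r'Z)$ reads
$$\sqrt{r'}\cosh\frac{b+rZ}2=\sqrt r\cosh\frac{b'+r'Z}2.$$
It has at most two solutions, by Descartes' rule of signs for exponential sums. The same polynomial argument shows that $(A_1,A_2,A_3)$ is injective. It is therefore bi-Lipschitz on compact rectangles.

Suppose the ratio of the two sides in part 3 tends to zero along a sequence. Since $A_1\asymp\phi'(b)$, the difference $|b'|-|b|$ is bounded. The compact case is excluded, so we may assume $b\to-\infty$. The sign of $A_2$ then forces $b'\to-\infty$, so $b'-b$ is bounded. This contradicts the $C^1$ convergence (9) to a bi-Lipschitz map.

*Part 4.* By part 1 we may assume $|b|\le1$. Let $\Psi(b)$ be the expectation, and put $a=u^\top v$ and $Z=v^\top g$. The conditional mean of $\tanh(u^\top g)$ given $Z$ has the sign of $aZ$, and its absolute value is $\gtrsim|aZ|$ for $|Z|\le1$. Since $\phi''(rZ)$ has the sign of $-Z$,
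$$|a|\lesssim|\Psi(0)|\le|\Psi(b)|+C|b|\lesssim|\Psi(b)|+|A_2|.\qquad∎$$

Gaussian integration by parts gives, for $k\ge1$ and $A_{kj}=A_k(b_j,r_j)$,
$$Q_k=\sum_jA_{kj}v_j^{\otimes k},\qquad\mathbb E[YS_u]=\sum_jr_j^2\,\mathbb E[\tanh(u^\top g)\phi''(\theta_j^{*\top}z)]\,v_jv_j^\top.\tag{10}$$
Let $\check v_j$ be the dual basis in the span of the $v_j$, so that $v_i^\top\check v_j=\mathbf 1\{i=j\}$. The matrix with columns $\check v_j^{\otimes k}$ has norm at most $\sigma^{-k}$.

The next lemma bounds the Fisher information uniformly in the means. Qualitative positivity of this matrix goes back to [14].

**Lemma 3.** *Fix a group. For $\dot\theta_j\in\mathbb R^{d+1}$, let $\dot H^*=K^{-1}\sum_j\phi'(\theta_j^{*\top}z)\,\dot\theta_j^\top z$. Then*
$$\kappa^{-10}\sum_jp_j\|\dot\theta_j\|^2\lesssim\lambda\,\mathbb E\frac{(\dot H^*)^2}{H^*(1-H^*)}\lesssim K\sum_jp_j\|\dot\theta_j\|^2.$$

*Proof.* The upper bound follows from Lemma 1 and Cauchy–Schwarz.

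For the lower bound, write $\dot\theta_j=(\dot b_j,\dot r_jv_j+r_j\xi_j)$ with $\xi_j\perp v_j$. Let $\psi$ be the projection of $K\dot H^*$ onto polynomials of degree at most 5. The derivative of $Q_k$ in this direction is $\dot Q_k=\mathbb E[K\dot H^*\mathrm{He}_k(g)]$, so $\|\dot Q_k\|_F\lesssim\|\psi\|_{L^2}$ for $k\le5$.

For $k=3,4$, contract $\dot Q_k$ with $k-1$ copies of $\check v_j$. The terms of every other neuron vanish, and the component of the result orthogonal to $v_j$ is $A_{kj}\xi_j$. Lemma 2(1) gives
$$\sum_js_j^2\|\xi_j\|^2\lesssim\kappa^6\|\psi\|_{L^2}^2.$$
For $2\le k\le5$, contraction with $k$ copies of $\check v_j$ gives $\dot b_j\partial_bA_{kj}+\dot r_j\partial_rA_{kj}+kA_{kj}\xi_j^\top\check v_j$. Lemma 2(2) and the last display now yield
$$\sum_js_j^2\|\dot\theta_j\|^2\lesssim\kappa^{10}\|\psi\|_{L^2}^2.$$
Finally, $V=H^*(1-H^*)$ is $O_*(h)$. By Cauchy–Schwarz and hypercontractivity,
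$$\|\psi\|_{L^2}^4=(\mathbb E[K\dot H^*\psi])^2\le K^2\,\mathbb E\frac{(\dot H^*)^2}V\,\mathbb E[V\psi^2]\lesssim K^2h\,\|\psi\|_{L^2}^2\,\mathbb E\frac{(\dot H^*)^2}V.$$
Combining the last two displays proves the claim. ∎

### B. The tensor initialization

**Proposition 1.** *There is a polynomial factor $\mathsf P_*$, independent of $\mathsf P_3$ and $\mathsf P_4$, with the following property. If $n\ge\mathsf P_*d$, then with probability at least $1-e^{-11d}$, in every group:*

1. *The listed entries correspond to distinct neurons $j$, with $\|\hat\theta_j-\theta_j^*\|^2\le\min\{1,\mathsf P_*d/(np_j)\}$ and $\hat p_j\asymp p_j$.*
2. *Every unlisted neuron has $p_j\le\mathsf P_*d/n$.*
3. *If $\max_jp_j>\mathsf P_*d/n$, then $\hat N$ is the number of unlisted neurons with $b_j>0$.*

*Proof.* We use the deviation inequalities with $t=\mathsf P_0d$. Including nets, there are at most $\mathsf P\,9^d$ events, with $\mathsf P$ independent of $\mathsf P_0$. A large $\mathsf P_0$ therefore gives the stated probability.

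*Step 1: the noise level.* By Lemma 1(ii), the two counts have means of order $m\lambda H^*(0)$ and $m\lambda(1-H^*(0))$. Each count differs from its mean by at most a quarter of that mean plus $3t$, by the binomial case of Bernstein's inequality.

If line 1 stops, then $p_j\le\lambda h\le\mathsf Pd/n$ for all $j$, and the empty list is correct. Otherwise $\hat h\asymp h$ and $\lambda h\gtrsim d/n$, and the probability of $y\ne y_0$ given $g$ and the group is $O_*(h)$. It follows that
$$\varepsilon\gtrsim\frac1n,\qquad\frac{\varepsilon^2}{s_j^2}\asymp\frac d{K^2np_j}.\tag{11}$$

If $\|X(g)\|_{L^k}\lesssim k$ for all $k$, then Cauchy–Schwarz gives $\mathbb E|YX|^k\le\lambda h\,(CKk/\lambda)^k$. This applies to the linear and quadratic forms of the quantities in line 2. By Bernstein's inequality and a net, each average there has error at most $\mathsf P\varepsilon$ in norm, conditionally on the earlier batches. The variables in line 3 have second moment $\lesssim K^2h/\lambda$, so each coordinate also has error at most $\mathsf P\varepsilon$.

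*Step 2: the subspace.* Let $\Pi_t$ be the projection onto $\mathcal U_t$. We claim that
$$s_j\|(I-\Pi_{K+1})v_j\|\le\mathsf P\varepsilon\qquad\text{for all }j.\tag{12}$$
We may assume that $\varepsilon$ is below any prescribed $1/\mathsf P$, since otherwise (12) is trivial. For a small constant $c_1$, let
$$J_t=\{j:\ |b_j|\ge1\ \text{ or }\ \|\Pi_tv_j\|\ge c_1\sigma/K\}.$$

By (10), the concatenated population matrix in round $t$ has rank at most $K$. Its product with $I-\Pi_{t+1}$ thus has norm at most twice the estimation error. If $j\in J_t$, parts 1 and 4 of Lemma 2 show that in one block the coefficient of $v_jv_j^\top$ is at least $s_j/\mathsf P$ in absolute value. Applying this block to $\check v_j$ gives
$$s_j\|(I-\Pi_{t+1})v_j\|\le\mathsf P\varepsilon\qquad(j\in J_t).$$
Since $s_j\gtrsim1$ when $|b_j|<1$, it follows that $J_t\subseteq J_{t+1}$.

Suppose $J_t\ne\{1,\dots,K\}$, and let $a=\sum_{j\notin J_t}A_{1j}v_j$. Then $\|a\|\gtrsim\sigma$. The vector $Q_1$ and its terms indexed by $J_t$ lie within $\mathsf P\varepsilon$ of $\mathcal U_{t+1}$, so $a$ does too. Hence $\|\Pi_{t+1}a\|\gtrsim\sigma$, and some $j\notin J_t$ belongs to $J_{t+1}$. Thus $J_K$ contains every neuron, which proves (12). Together with Step 1, this gives
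$$\|\hat Q_k-Q_k\|_F\le\mathsf P\varepsilon\qquad(0\le k\le4).\tag{13}$$

*Step 3: a candidate for each strong neuron.* The population version of $\hat T$ is
$$T=\sum_iv_i\otimes v_i\otimes a_i,\qquad a_i=(A_{3i}v_i,\ A_{4i}v_i\otimes v_i).$$
By Lemma 2(1), $\|a_i\|\asymp s_i$. The Gram matrix of the normalized $a_i$ is the entrywise product of the Gram matrix of the $v_i$ with a correlation matrix. By Schur's product theorem, it is at least $\sigma^2I$.

Fix $j$ with $s_j\ge\mathsf P\varepsilon$, where $\mathsf P$ is large enough that (12) gives $\|(I-\Pi_{K+1})v_j\|\le\sigma/4$. In one repetition of line 4, choose $\alpha\in[0,\pi]$ so that $\zeta_*=\zeta\cos\alpha+\zeta'\sin\alpha$ is orthogonal to $a_j$. This angle depends only on the components of $\zeta,\zeta'$ along $a_j$. Hence $\zeta_*$ is standard Gaussian on $a_j^\perp$. Gaussian anti-concentration and Markov's inequality show that, with probability at least $1/2$:

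- $|a_i^\top\zeta_*|\ge s_i/\mathsf P$ for all $i\ne j$;
- $|a_i^\top\zeta|+|a_i^\top\zeta'|\le\mathsf P$ for all $i$;
- the contractions of $\hat T-T$ with $\zeta$ and $\zeta'$ have norm at most $\mathsf P\varepsilon$.

Some repetition has these properties, except with probability $2^{-t}$. Since $\varepsilon\gtrsim1/n$, the matrix $\hat E$ at the nearest grid angle is within $\eta=\mathsf P\varepsilon$ of
$$E=\sum_{i\ne j}(a_i^\top\zeta_*)v_iv_i^\top.$$

As $E\check v_j=0$, we have $\|\hat E\check v_j\|\le\eta/\sigma$. So the component of $\check v_j$ on eigenvalues larger than $4\eta/\sigma$ in absolute value has norm at most $1/4$. Its component in $\mathcal U^\perp$ contributes at most $1/4$ to $v_j^\top\check v_j=1$. Hence one of the remaining eigenvectors $u$, of which there are at most $K+1$, has $|v_j^\top u|\ge2\gamma$.

For $i\ne j$ we have $\check v_i^\top Eu=(a_i^\top\zeta_*)(v_i^\top u)$, and $\|Eu\|\le5\eta/\sigma$. Therefore
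$$s_i|v_i^\top u|\le\mathsf P\varepsilon\qquad(i\ne j).\tag{14}$$
With (13), this implies
$$\|N-(v_j^\top u)\,v_ja_j^\top\|\le\mathsf P\varepsilon.\tag{15}$$
Take $\mathsf P_1$ at least this factor. The perturbation bound for the top singular vector of a rank-one matrix gives
$$\min_\pm\|\hat v\pm v_j\|\le\frac{\mathsf P\varepsilon}{s_j|v_j^\top u|}.\tag{16}$$
So $u$ is accepted, with $\hat v$ within $\gamma$ of $\pm v_j$, whenever $s_j\ge\mathsf P\,\mathsf P_2\varepsilon$.

*Step 4: every accepted candidate is accurate.* In this step $\mathsf P$ may depend on $\mathsf P_1$ but not on $\mathsf P_2$. Let $u$ be accepted, and let $j$ maximize $\|a_i\||v_i^\top u|$. The second singular value of $T(u,I,I)$ is at least $\sigma^2$ times the second largest of these numbers. The first test therefore implies (14), and hence (15) and (16).

For large $\mathsf P_2$, the second test gives $s_j|v_j^\top u|\gtrsim\mathsf P_2\varepsilon$, so the bound in (16) is at most $\gamma/2$. The third test then gives $|v_j^\top u|\ge\gamma/2$. Thus $\|\hat v-\varsigma v_j\|\le\mathsf P\varepsilon/s_j$ for a sign $\varsigma$.

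By (13) and (14), $|\hat A_k-\varsigma^kA_{kj}|\le\mathsf P\varepsilon$ for $k=1,2,3$. Since $A_{1j}\gtrsim\mathsf P_2\varepsilon$, the sign rule selects $\varsigma=1$. Also $s_j\ge1/n$, so $|b_j|\le\log n$, and the best grid point has residual at most $\mathsf P\varepsilon$. For large $\mathsf P_2$, Lemma 2(3) yields
$$\|\hat\theta-\theta_j^*\|\le\mathsf P\varepsilon/s_j\le1.$$
In particular $\hat p\asymp p_j$. For $i\ne j$ we have $\|v_i\pm v_j\|\ge\sqrt2\sigma$. Hence the candidate of Step 3 is assigned to the correct neuron, and line 6 keeps exactly one entry for each detected neuron. Parts 1 and 2 now follow from (11).

*Step 5: the constant.* The quantity $Ky_0+\hat Q_0$ estimates $\sum_j\mathbb E\phi(\theta_j^{*\top}z)$ within $\mathsf P\varepsilon$. By Lemma 1(i), replacing a listed neuron by its estimate changes this sum by at most $\mathsf P\varepsilon$. So does replacing an unlisted neuron by $\mathbf 1\{b_j>0\}$. By (11), $\varepsilon^2\lesssim d/(n\max_jp_j)$. For large $\mathsf P_*$ the total error is below $1/2$, which proves part 3. ∎

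### C. Proof of Theorem 1

Condition on the first half of the data and on the initialization, in the event of Proposition 1.

**Part (a).** For large $\mathsf P_3$, each vector compared in line 2 of Algorithm 1 is within $1/(4R\kappa)$ of its teacher neuron. Distinct teacher neurons are at least $\sqrt2/(R\kappa)$ apart, so the indices are assigned correctly.

Pairs outside $\mathcal M$ have $p_{lj}\le\mathsf Pd/n$. The sample size therefore ensures $\sum_{l:(l,j)\in\mathcal M}p_{lj}\ge\mathcal I_j/2$ for each $j$. The least squares objective at $w_j^*$ is at most $CL\mathsf P_*d/n$. Hence
$$\sum_{l:(l,j)\in\mathcal M}\hat p_{lj}\|G_l^\top(w_{0,j}-w_j^*)\|^2\le\mathsf Pd/n.\tag{17}$$
Since $G_lG_l^\top\succeq R^{-2}I$, (5) follows.

**Part (b).** Put $\tau_n=(d/n)\log(n/d)$. Inactive pairs have $p_{lj}\lesssim\mathsf P_4\tau_n$, and the smallest active value $p_{\min}$ satisfies $p_{\min}\gtrsim\mathsf P_4\tau_n$. The sample size makes $L\mathsf P_4\tau_n\mathcal B$ as small as we wish. So the active pairs carry at least half of each $\mathcal I_j$, and
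$$D_j\succeq c\,\mathcal I_jI.\tag{18}$$

Let $\varrho=\mathsf P_5\sqrt{d/n}$, where $\mathsf P_5\ge\mathsf P_*$ is fixed in Step 4. Define
$$\mathbb B=\{W:\|W-W^*\|_D\le\varrho\},\qquad\rho=\varrho/\sqrt{p_{\min}}.$$
We choose $\mathsf P_4$ after $\mathsf P_5$, so that $\rho$ is below any prescribed $1/\mathsf P$. No unnumbered factor in Steps 1–5 depends on $\mathsf P_4$ or $\mathsf P_5$.

For $U=[u_1,\dots,u_K]$, set $\dot\theta_{lj}=G_l^\top u_j$ on active pairs and $\dot\theta_{lj}=0$ otherwise. Put $a_l^2=\sum_jp_{lj}\|\dot\theta_{lj}\|^2$, so that $\sum_la_l^2\asymp\|U\|_D^2$. Let $\mathcal F(U)=\langle U,\mathcal FU\rangle$ be the sum over groups of the middle term in Lemma 3. Then
$$c\kappa^{-10}\|U\|_D^2\le\mathcal F(U)\le CK\|U\|_D^2.\tag{19}$$

*Step 1: the population Hessian.* Fix $W\in\mathbb B$ and a group with an active pair. By Proposition 1(3), the student $H$ in (4) is a network of $K$ neurons $\theta_j$. Each unlisted neuron has an infinite bias of the correct sign. Active neurons satisfy $\|\theta_j-\theta_j^*\|\lesssim\rho$. Since $s_j/K=\sqrt{hp_j/\lambda}$, Lemma 1(i) gives
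$$H-H^*=O_*\big(e_l\sqrt{h/\lambda}\big),\qquad e_l=\sum_{j\text{ active}}\sqrt{p_j}\,\|\theta_j-\theta_j^*\|+\sum_{j\text{ inactive}}\min\{p_j,\mathsf P_*d/n\}^{1/2}.\tag{20}$$
The same bound holds at $g=0$. For every active $j$,
$$e_l\lesssim K\varrho\le K\rho\sqrt{p_j}\le K\rho\sqrt{\lambda h}.$$
Hence $H-H^*=O_*(K\rho h)$, $H(0)\asymp H^*(0)$ and $1-H(0)\asymp1-H^*(0)$. Apply Lemma 1(ii) to both networks. It gives $1/(H(1-H))=O_*(1/h)$ and
$$\Lambda:=\frac{H^*}{H^2}+\frac{1-H^*}{(1-H)^2}=\frac1{H^*(1-H^*)}+O_*\Big(\frac{K\rho}h\Big).$$

Let $\dot H=K^{-1}\sum_{j\text{ active}}\phi'(\theta_j^\top z)\dot\theta_j^\top z$. The contribution of the group to the Hessian of $\mathbb Ef_n$ in direction $U$ is
$$\lambda\,\mathbb E[\Lambda\dot H^2]+\frac\lambda K\sum_{j\text{ active}}\mathbb E\Big[\phi''(\theta_j^\top z)(\dot\theta_j^\top z)^2\frac{H-H^*}{H(1-H)}\Big].\tag{21}$$
We have $\dot H^*=O_*(a_l\sqrt{Kh/\lambda})$ and $\dot H-\dot H^*=O_*(\rho a_l\sqrt{Kh/\lambda})$. So the first term is within $CK^2\rho a_l^2$ of the group's contribution to $\mathcal F(U)$. By (20) and $e_l\lesssim K\rho\sqrt{p_j}$, the second term is at most $CK\rho a_l^2$ in absolute value. Summing over groups, the population Hessian form differs from $\mathcal F(U)$ by at most $CK^2\rho\|U\|_D^2$.

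*Step 2: the empirical Hessian.* We use a covering argument as in [5], [15], keeping track of the variance of each block. Let $\pi_j$ equal $\phi'(\theta_j^\top z)/(KH)$ if $y=1$, and $\phi'(\theta_j^\top z)/(K(1-H))$ if $y=0$. Within the group,
$$0\le\pi_j\le1,\qquad\mathbb E[\pi_j^2\mid g]=\phi'(\theta_j^\top z)^2\Lambda/K^2=O_*(p_j/\lambda).\tag{22}$$
The derivatives of the loss $\ell$ in the preactivations satisfy $|\ell_j|=\pi_j$ and $|\ell_{ij}|\le2\min\{\pi_i,\pi_j\}$. Its third derivatives are bounded by an absolute constant.

Fix a group $l$, active $i,j$, and a vector $\xi$ in a net of the unit sphere of $\mathbb R^{d+1}$. Let
$$X(W)=\mathbf 1\{\text{group}=l\}\,\ell_{ij}(W)\,(\xi^\top z)^2,\qquad\bar p=\sqrt{p_ip_j}.$$
By (22) and Cauchy–Schwarz, $\mathbb E|X(W)|^k\le\bar p\,(Ck)^k$ for $k\ge2$. Cover $\mathbb B$ at $D$-distance $\varrho(d/n)^2$ by $\exp(CKd\log(n/d))$ of its points. At all these points, Bernstein's inequality bounds the deviation of the sample mean of $X$ by $\mathsf P(\sqrt{\bar p\tau_n}+\tau_n)$.

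If $W'$ is the covering point nearest to $W$, then
$$|X(W)-X(W')|\lesssim\frac nd\sum_{j'\text{ active}}|(\theta_{j'}-\theta'_{j'})^\top z|+(\xi^\top z)^2\,\mathbf 1\{(\xi^\top z)^2>n/d\}.$$
Here $\sum_{j'}\|\theta_{j'}-\theta'_{j'}\|\lesssim K\rho(d/n)^2$. The sample second moment matrix of $z$ has norm $\lesssim1$, except with probability $e^{-cn}$. So the first term has mean and sample mean $\lesssim d/n$, uniformly in $W$. The second term does not depend on $W$, and its $k$-th moment is at most $(d/n)^2(Ck)^k$. Its mean and, by Bernstein's inequality, its sample mean are at most $\mathsf Pd/n$.

Each block $(l,i,j)$ therefore deviates by at most $\mathsf P\sqrt{p_ip_j/\mathsf P_4}$ in operator norm, uniformly on $\mathbb B$. The total deviation in direction $U$ is at most $\mathsf P\|U\|_D^2/\sqrt{\mathsf P_4}$. Combine this with Step 1 and (19). For large $\mathsf P_4$, with probability at least $1-e^{-12d}$,
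$$\big\|\mathcal F^{-1/2}\nabla^2f_n(W)\mathcal F^{-1/2}-I\big\|\le\frac1{2\sqrt K}\qquad\text{for all }W\in\mathbb B.\tag{23}$$

*Step 3: the gradient at $W^*$.* Fix $U$ with $\mathcal F(U)=1$, and let $X=\langle\nabla\ell(W^*),U\rangle$. Its second moment is the sum over groups of the first term in (21), so $\mathbb EX^2\le2$. By (19) and (22), for $k\ge3$,
$$\mathbb E|X|^k\le\sum_{(l,j)\in\mathcal A}p_{lj}\,(CKk\|\dot\theta_{lj}\|)^k\le k!\,\big(\mathsf P/\sqrt{p_{\min}}\big)^{k-2}.$$
At $W^*$ only inactive neurons contribute to $e_l$. Thus (20) gives
$$|\mathbb EX|=\Big|\sum_l\lambda_l\,\mathbb E\frac{\dot H_l^*(H_l-H_l^*)}{H_l(1-H_l)}\Big|\lesssim\sqrt K\sum_la_le_l\le\mathsf P\sqrt\Xi,$$
where the sums run over groups with an active pair.

Let $\mathcal E$ be a fixed subspace with $d\le\dim\mathcal E\le Kd$. Apply Bernstein's inequality with $t=C\dim\mathcal E$ on a net. The term linear in $t$ is dominated by the square root term, because $p_{\min}\gtrsim\mathsf P_4d/n$. With probability at least $1-e^{-13d}$,
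$$\sup_{U\in\mathcal E,\ \mathcal F(U)=1}|\langle\nabla f_n(W^*),U\rangle|\le C\sqrt{\dim\mathcal E/n}+\mathsf P\sqrt\Xi.\tag{24}$$
We use (24) for the whole space and for the $K$ subspaces $\mathcal E_j=\{\mathcal F^{-1}(\xi e_j^\top):\xi\in\mathbb R^d\}$, where $e_j$ is the $j$-th basis vector. Since $K+1\le e^d$, all failure probabilities add up to at most $e^{-10d}$.

*Step 4: convergence.* Let $\widehat W_n$ minimize $f_n$ on $\mathbb B$, and put $\Delta=\widehat W_n-W^*$. By (23), (24) and $f_n(\widehat W_n)\le f_n(W^*)$,
$$\sqrt{\mathcal F(\Delta)}\le C\sqrt{Kd/n}+\mathsf P\sqrt\Xi.\tag{25}$$
As $\Xi\le KLd/n$, (19) gives $\|\Delta\|_D\le\mathsf P\sqrt{d/n}$. By (17) and $\mathcal A\subseteq\mathcal M$, the same bound holds for $\|W_0-W^*\|_D$. Fix $\mathsf P_5$ so that both are at most $\varrho/3$.

Then $\widehat W_n$ is an interior point, and hence a critical point. The $D$-ball of radius $2\varrho/3$ around it lies in $\mathbb B$ and contains $W_0$. On this ball, (19) and (23) place the eigenvalues of the preconditioned Hessian in $[c\kappa^{-10},CK]$. A step of size $1/(CK)$ thus contracts the $D$-distance to $\widehat W_n$ by the factor $\nu$, which proves (6). By (18) and the sample size,
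$$\|W_t-\widehat W_n\|_F\le C\sqrt{\mathcal B}\,\varrho\,\nu^t\le\nu^t.$$

*Step 5: the error of each neuron.* Let $\bar{\mathcal H}$ be the average of $\nabla^2f_n$ on the segment from $W^*$ to $\widehat W_n$, so that $\bar{\mathcal H}\Delta=-\nabla f_n(W^*)$. For a unit vector $\xi$, let $U=\mathcal F^{-1}(\xi e_j^\top)$. By (18) and (19), $\mathcal F(U)\lesssim\kappa^{10}/\mathcal I_j$. Moreover,
$$\xi^\top(\hat w_{n,j}-w_j^*)=-\langle U,\nabla f_n(W^*)\rangle-\langle U,(\bar{\mathcal H}-\mathcal F)\Delta\rangle.$$
Bound the first term by (24) for $\mathcal E_j$, and the second by (23) and (25). The sum is at most $\sqrt{\mathcal F(U)}\,(C\sqrt{d/n}+\mathsf P\sqrt\Xi)$. Taking the supremum over $\xi$ proves (7).

If all pairs are active, then $\mathbb Ef_n$ is the population risk, whose gradient vanishes at $W^*$. Step 1 and (25) bound the excess risk by $\mathcal F(\Delta)\le CKd/n$. ∎

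### D. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* All teachers in $\mathcal W$ have the same $b_{lj}$, and hence the same $\mathcal I_j$. Their singular values and column norms differ from those of $W^*$ by at most $\delta_K(W^*)/4$. This gives (2) with $2R$ and $2\kappa$.

We use Assouad's method [18]. Choose $d'=\lceil d/2\rceil$ orthonormal vectors $\xi_k$ orthogonal to all means. Let $S=\sum_j1/\mathcal I_j$ and $\alpha_j^2=c_0\delta^2/(dS\mathcal I_j)$, with $c_0$ small. For signs $\varsigma_{jk}$, set
$$w_j=w_j^*+\alpha_j\sum_{k=1}^{d'}\varsigma_{jk}\xi_k.$$
These teachers lie in $\mathcal W$. By Lemma 1(i), flipping $\varsigma_{jk}$ changes the output in group $l$ by $O_*(s_{lj}\alpha_j/K)$.

The Kullback–Leibler divergence between Bernoulli laws with means $H$ and $H'$ is at most $(H-H')^2/(H'(1-H'))$. By Lemma 1(ii) and (8), the divergence between the two laws of $n$ samples is at most $Cn\alpha_j^2\mathcal I_j\le Cc_0\le1/2$. This holds even if the groups are observed. By Pinsker's inequality, under uniformly random signs any guess of $\varsigma_{jk}$ is wrong with probability at least $1/4$. So every estimator $\widetilde W$ satisfies, for one of these teachers $W$,
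$$\mathbb E\|\widetilde W-W\|_F^2\ge\frac{d'}4\sum_j\alpha_j^2\ge\frac{c_0\delta^2}8.\tag{26}$$

It remains to allow for permutations. Given an estimator $\widehat W$, let $\mathrm{err}$ be its error under the best ordering of columns. Define $\widetilde W$ by ordering the columns of $\widehat W$ to be closest to $W^*$ and then projecting onto the convex set $\mathcal W$.

Distinct orderings of $W^*$ are at least $2\delta_K(W^*)\ge8\delta$ apart. So if $\mathrm{err}<\delta$, the two orderings agree and $\|\widetilde W-W\|_F\le\mathrm{err}$. In all cases $\|\widetilde W-W\|_F\le2\min\{\mathrm{err},\delta\}$. Now (26) gives $\mathbb P(\mathrm{err}\ge c\delta)\ge c$. ∎

*Proof of Corollary 1.* Parts 1 and 2 follow from (3) and $h_l\le1/4$. For part 3, $\mathcal B\asymp K^2h_1e^{2b_{\max}}$. If both signs occur, then $1/(4K)\le h_1\le1/4$. Otherwise $e^{-b_{\min}}/(4K)\le h_1\le e^{-b_{\min}}$. ∎
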